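# Worst-case efficiency of three-level selection in the growth curve model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-level group SCAD procedure of Hu, Xin and You deletes rows, columns and single entries of the coefficient matrix of a growth curve model. It has an unweighted and a weighted version, and under normal errors the latter attains the information bound of the true submodel. We determine how far apart the two can be. For a given profile matrix and error covariance, the largest ratio $L_3$ of asymptotic variances, over all treatment designs, supports and linear combinations, is the value of a small semidefinite program. We compare it with the worst case $L_2$ when only rows and columns are deleted. If the $q$ profile columns are orthogonal, then $L_3\le(\pi^2/4)L_2$, and no smaller constant works for all $q$. If their normalized Gram matrix is only required to have condition number at most $\tau$, the supremum of $\log(L_3/L_2)$ over profiles and covariances has exact order $q\log(2\tau)$, uniformly in $\tau>1$ and $q\ge22$. Exponential loss with bounded $L_2$ occurs already with two explanatory variables. For random intercept errors and a profile containing the intercept, we obtain both losses in closed form.

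## 1. Introduction

The growth curve model of Potthoff and Roy [15] describes $p$ repeated measurements on each of $n$ individuals by
$$Y=X\Theta Z^\top+\varepsilon. \tag{1.1}$$
Here $X$ is an $n\times m$ treatment design, $Z=(z_1,\dots,z_q)$ is a $p\times q$ profile matrix, and $\Theta$ is unknown. The rows of $\varepsilon$ are independent copies of a centered vector with covariance $\Sigma$. Usually $z_j$ is a polynomial of degree $j-1$ evaluated at the observation times.

Hu, Xin and You [8] applied the SCAD penalty of Fan and Li [5] to the rows, columns and entries of $\Theta$ at once. They proved an oracle property for penalized least squares (their Theorem 2.2), and another for a version weighted by an estimate of $\Sigma^{-1}$ (their Theorem 4.2). They noted that the first may be inefficient and compared the two by simulation.

We ask how much the first estimator can be improved, and how much of this is due to the third level of selection. Deleting rows and columns leaves a growth curve model, in which the worst relative efficiency of least squares does not depend on $X$. Deleting entries couples the two designs and produces a system resembling the seemingly unrelated regressions of Zellner [19].

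Several authors have studied the efficiency of least squares. Conditions for full efficiency are surveyed in [16]. The Kantorovich inequality bounds the variance ratio by $K(\operatorname{cond}\Sigma)$, where cond is the spectral condition number and
$$K(x)=\frac{(1+x)^2}{4x};$$
see [6], and [3,9] for determinants. These bounds are sharp over arbitrary regression subspaces, but can be arbitrarily loose once $Z$ is given. For seemingly unrelated regressions, Binkley and Nelson [2] examined the role of collinearity, and Kurata and Kariya [10] bounded the covariance of feasible weighted estimators. For (1.1), Halden [7] compared weighted and unweighted estimators numerically. We know of no exact worst case over zero patterns for general $(Z,\Sigma)$, and of no comparison between the levels of selection.

The closest mathematical work is by Tselishchev [18]. He proved that a map on $\ell^\infty$ sending the unit vectors to rank-one operators has completely bounded norm at most twice its norm, and remarked that Gaussian averaging improves the constant. Our upper bound for orthogonal profiles adapts that idea. For other profiles the least squares projection depends nonlinearly on the selection, and different arguments are needed.

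We first give an exact formula for the worst-case loss. We then show that, for orthogonal profiles, the third level multiplies this loss by at most $\pi^2/4$, which is sharp. Our main result is that this protection is unstable. Under any fixed allowance for non-orthogonality, however small, the worst factor is exponential in the number of profile terms. We determine the order of the exponent by a construction and a matching upper bound.

Section 2 defines the loss and gives the formula. Sections 3 and 4 treat orthogonal and non-orthogonal profiles. Section 5 concerns computation, Section 6 works out an example, and Section 7 concludes. All proofs are in the Appendix.

## 2. Efficiency loss of least squares with group SCAD penalty

**Assumption A.** $Z$ has rank $q$, $\Sigma\succ0$, and $X^\top X/n\to R\succ0$.

This assumption is in force throughout. Let $[q]=\{1,\dots,q\}$, let $S\subset[m]\times[q]$ be the nonempty support of $\Theta$, and put
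$$F=Z^\top\Sigma^{-1}Z,\qquad G=Z^\top Z,\qquad H=Z^\top\Sigma Z.$$
A set used as a subscript denotes a principal submatrix. Define
$$\Omega_u=(R\otimes G)_S^{-1}(R\otimes H)_S(R\otimes G)_S^{-1},\qquad \Omega_w=(R\otimes F)_S^{-1}. \tag{2.1}$$

These are the limiting covariances in Theorems 2.2 and 4.2 of [8]. Those theorems assume fixed dimensions, tuning parameters that tend to zero more slowly than $n^{-1/2}$ and, for the weighted estimator, finite fourth moments. When $X^\top X=nR$, the matrices (2.1) are also exactly $n$ times the covariances of ordinary and generalized least squares on the support $S$. Our proofs use only (2.1).

The *efficiency loss* is
$$L(R,S)=\max_{c\ne0}\frac{c^\top\Omega_uc}{c^\top\Omega_wc}\ge1 .$$
Under normal errors, $\Omega_w$ is the inverse Fisher information of the true submodel. Then $L(R,S)$ is the largest factor by which an estimator regular in that submodel can reduce an asymptotic variance given by Theorem 2.2 of [8].

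Row and column selection alone produces rectangles $S=I\times J$, for which $R$ and $I$ cancel. The worst cases for two and three levels are therefore
$$L_2(Z,\Sigma)=\max_{\emptyset\ne J\subset[q]}\lambda_{\max}(F_JG_J^{-1}H_JG_J^{-1}),\qquad L_3(Z,\Sigma)=\sup_{m,R,S}L(R,S).$$
Clearly $L_2\le L_3$.

**Theorem 2.1.** *$\sqrt{L_3}$ is the least $t>0$ for which there is a diagonal matrix $D$ with*
$$F+DHD\preceq t\,(DG+GD). \tag{2.2}$$
*The supremum defining $L_3$ is unchanged if we fix $m=q$ and $S=\{(j,j):j\in[q]\}$.*

The choice $D=\{\lambda_{\min}(\Sigma)\lambda_{\max}(\Sigma)\}^{-1/2}I$ recovers the Kantorovich bound. Thus allowing one scale for each profile term makes that bound exact.

**Corollary 2.1.**

(i) *If $Z=I_q$, the case of seemingly unrelated regressions, then $L_3=K(\kappa^*)$, where $\kappa^*$ is the minimum of $\operatorname{cond}(D\Sigma D)$ over positive diagonal $D$.*

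(ii) *Let $P_Z=ZG^{-1}Z^\top$. Consider the ratio of the asymptotic variance of least squares on $S$ to that of least squares with no selection. Its maximum over linear combinations of all $mq$ entries of $\Theta$ is $L(R,S)$, computed with $P_Z\Sigma P_Z+I-P_Z$ in place of $\Sigma$.*

The substitution in (ii) has no effect on the loss when the column space of $Z$ is invariant under $\Sigma$. This holds in all our examples. In them, the loss also measures the harm done by correctly deleting zero coefficients without weighting.

## 3. Worst-case loss for orthogonal profiles

Rescaling the columns of $Z$ does not change any loss. Let $\tau(Z)$ be the condition number of $Z^\top Z$ after the columns are scaled to unit length, and set
$$\Gamma(q,\tau)=\sup\left\{\frac{L_3(Z,\Sigma)}{L_2(Z,\Sigma)}:\ p\ge q,\ Z\in\mathbb R^{p\times q},\ \tau(Z)\le\tau,\ \Sigma\succ0\right\}.$$
The case $\tau=1$ is that of orthogonal columns, such as orthogonal polynomials.

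**Theorem 3.1.** *If $Z$ has orthogonal columns, then for every $\Sigma$,*
$$L_3\le\frac{\pi^2}{4}\,L_2.$$
*Moreover, $\Gamma(q,1)$ is nondecreasing in $q$ and tends to $\pi^2/4$.*

No restriction is placed on the number of explanatory variables, their collinearity, or $\operatorname{cond}\Sigma$. The constant is the square of the constant $\pi/2$ in the little Grothendieck inequality [14], and our sharpness example is built from the classical extremal vectors for that inequality.

## 4. Worst-case loss for non-orthogonal profiles

One might expect a bound free of $q$ whenever $\tau(Z)$ is close to one. There is none.

**Theorem 4.1.** *For all $q\ge1$ and $\tau>1$,*
$$\max\left\{\left(\tfrac{81}{64}\right)^{\lfloor q/22\rfloor},\ K(\tau)^{\lfloor q/2\rfloor}\right\}\le\Gamma(q,\tau)\le(200\,\tau)^{2q}. \tag{4.1}$$
*Hence there are absolute constants $c_1,c_2>0$ such that*
$$c_1\,q\log(2\tau)\le\log\Gamma(q,\tau)\le c_2\,q\log(2\tau)\qquad(\tau>1,\ q\ge22).$$

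In particular, the exponential growth rate jumps at $\tau=1$: it is zero there and bounded away from zero on $\tau>1$. The next result shows that exponential growth needs neither many explanatory variables, nor strong collinearity among them, nor a large $L_2$.

**Theorem 4.2.** *Let $\tau>1$ and $1<b<K(\tau)$. There are a constant $C$ and a $2\times2$ correlation matrix $R$ with $\operatorname{cond}R\le\tau$ for which the following holds. Given $p\ge q\ge2$ and $p$ distinct time points, there exist $\Sigma$ and $Z$, with $z_j$ a polynomial of degree $j-1$ in time and $\tau(Z)\le\tau$, such that*
$$L_2\le C\qquad\text{and}\qquad L(R,S_q)\ge b^{q/2}/C,$$
*where $S_q=\{(i,j)\in[2]\times[q]:i\equiv j \pmod 2\}$.*

In this example the first variable acts on the profile terms of even degree and the second on those of odd degree. Least squares is within a constant factor of efficiency on every rectangular submodel, but exponentially inefficient on the true support.

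## 5. Calculation of the worst-case losses

Put $\Delta=tD$ and $L=t^2$ in (2.2) and take a Schur complement. This gives a semidefinite program in $q+1$ variables:
$$L_3=\min\left\{L:\ \begin{pmatrix}\Delta G+G\Delta-F&\Delta\\ \Delta&LH^{-1}\end{pmatrix}\succeq0,\ \Delta\text{ diagonal}\right\}.$$
By Theorem 3.1, this program also approximates $L_2$ within the factor $\pi^2/4$ for orthogonal profiles. No polynomial-time algorithm achieves a smaller constant factor unless P = NP.

**Theorem 5.1.** *Fix $1\le c<\pi^2/4$. Given a positive definite integer matrix $\Sigma$, it is NP-hard to find a number between $L_2(I,\Sigma)$ and $cL_2(I,\Sigma)$.*

## 6. A random intercept example

Let $\Sigma=\sigma^2\{(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top\}$ with $0<\gamma<1$, let $q\ge2$, and let $z_1=\mathbf 1$. Write
$$\kappa=\operatorname{cond}\Sigma=\frac{1+(p-1)\gamma}{1-\gamma},\qquad \psi(v)=1+\frac{(\kappa-1)^2}{\kappa}\,v(1-v).$$
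Let $v_J$ be the squared cosine of the angle between $\mathbf 1$ and $\operatorname{span}\{z_j:j\in J\}$, and let $v_*=v_{\{2,\dots,q\}}$.

**Theorem 6.1.** *In this setting,*
$$L_2=\max_J\psi(v_J),\qquad L_3=\psi(\min\{v_*,1/2\}).$$
*The value $L_3$ is attained with $S=\{(1,1),(2,2),\dots,(2,q)\}$ and $R=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, where $\rho^2=2-1/v_*$ if $v_*>1/2$, and $\rho=0$ otherwise.*

Note that $\psi(1/2)=K(\kappa)$. For monomial profiles, moving the time origin far from the observations sends every $v_J$ to one. Then $L_2\to1$, while $L_3$ equals the full Kantorovich bound.

Table 1 evaluates the formulas. Its first two profile matrices are those in the application of [8], and the third uses the ages in the dental study of [15]. The covariances are illustrative and are not fitted to those data.

**Table 1.** Worst-case losses under a random intercept.

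| Profile | Times | $v_*$ | Worst $\rho$ | $(L_2,L_3)$, $\gamma=0.6$ | $(L_2,L_3)$, $\gamma=0.8$ |
|---|---|---|---|---|---|
| Linear | $-3,-1,1,3$ | 0 | – | (1, 1) | (1, 1) |
| Quadratic | $-3,-1,1,3$ | 25/41 | 0.60 | (2.22, 2.29) | (4.58, 4.76) |
| Linear | $8,10,12,14$ | 121/126 | 0.98 | (1.20, 2.29) | (1.57, 4.76) |

Since $R$ is uncentered, $\rho=0.98$ is not exotic. It arises between an intercept and a positive covariate whose coefficient of variation is about $0.2$.

## 7. Concluding remarks

We have found the largest gain that weighting can bring to three-level group SCAD estimation. With an orthogonal profile, the rectangular submodels determine this gain up to the sharp factor $\pi^2/4$. With a nearly orthogonal profile, they can understate it by a factor exponential in the degree.

The results concern the least favorable linear combination and the limit $n\to\infty$ in each fixed model. We make no claim about SCAD when $q$ grows with $n$. The covariances constructed for Sections 3 and 4 are ill-conditioned, as any large loss requires. The exact base of the exponential in (4.1) remains open, as does the growth of the ratio for monomials on a fixed interval.

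## Appendix

We identify $x\otimes z$ with the matrix $xz^\top$, and a $p\times p$ matrix $A$ acts on $\mathbb R^d\otimes\mathbb R^p$ as $I\otimes A$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|U|_\Sigma=|U\Sigma^{-1/2}|$. Put $\alpha_j=\Sigma^{-1/2}z_j$ and $\beta_j=\Sigma^{1/2}z_j$.

For a subspace $M\subset\mathbb R^d\otimes\mathbb R^p$ with orthogonal projection $P_M$, let
$$\mathcal L(M)=\|\Sigma^{-1/2}P_M\Sigma^{1/2}\|^2=\max_{U\ne0}\frac{|P_MU|_\Sigma^2}{|U|_\Sigma^2}.$$
If the columns of $B$ form a basis of $M$, then
$$\mathcal L(M)=\lambda_{\max}\{B^\top\Sigma^{-1}B\,(B^\top B)^{-1}B^\top\Sigma B\,(B^\top B)^{-1}\}. \tag{A.1}$$
Hence $L(R,S)=\mathcal L(M)$ for $M=\operatorname{span}\{x_i\otimes z_j:(i,j)\in S\}$, where $x_1,\dots,x_m$ are any vectors with Gram matrix $R$. In particular,
$$\sqrt{L_2}=\max_J\Big\|\sum_{j,k\in J}\alpha_j(G_J^{-1})_{jk}\beta_k^\top\Big\|. \tag{A.2}$$

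All losses are invariant under $(Z,\Sigma)\mapsto(OZ,O\Sigma O^\top)$ for orthogonal $O$. We may also *pad* an example: replace $\Sigma$ by $\Sigma\oplus1$, add a zero row to $Z$, and optionally add the new coordinate vector as a column. The operators split as direct sums, so $L_2$, $L_3$ and $\tau(Z)$ are unchanged. Thus $\Gamma(q,\tau)$ is nondecreasing in $q$.

For unit vectors $\xi_1,\dots,\xi_q\in\mathbb R^d$, let $M(\xi)=\operatorname{span}\{\xi_j\otimes z_j:j\in[q]\}$. Call a pair $\Phi=(\phi_1,\dots,\phi_q)\in\mathbb R^{d\times q}$, $U\in\mathbb R^{d\times p}$ *admissible* if
$$\delta_j(\Phi,U):=\phi_j^\top(U-\Phi Z^\top)z_j=0\quad\text{for all }j.$$

**Lemma A.1.** *With $d$ unrestricted, the following numbers are equal: (a) $L_3$; (b) the least $L$ such that $|\Phi Z^\top|_\Sigma^2\le L|U|_\Sigma^2$ for all admissible pairs; (c) $\sup_\xi\mathcal L(M(\xi))$; (d) the supremum of $L(R,S)$ with $m=q$ and $S$ the diagonal.*

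**Proof.** Let $M$ correspond to $(R,S)$, and write $P_MU=\Phi Z^\top$. Each $\phi_jz_j^\top$ lies in $M$ and so is orthogonal to $U-P_MU$. The pair is admissible, which gives (a) $\le$ (b).

Given an admissible pair, append a zero row to both matrices. Let $\xi_j=\phi_j/|\phi_j|$ if $\phi_j\neq0$, and let $\xi_j$ be the new coordinate vector otherwise. Then $P_{M(\xi)}U=\Phi Z^\top$, so (b) $\le$ (c).

Let $C$ be the Gram matrix of $\xi$, and let $\circ$ denote the entrywise product. By (A.1),
$$\mathcal L(M(\xi))=\lambda_{\max}\{(C\circ F)(C\circ G)^{-1}(C\circ H)(C\circ G)^{-1}\}.$$
The Schur product theorem gives $C\circ G\succeq\lambda_{\min}(G)I$, so this expression is continuous on correlation matrices. For $C\succ0$ it is $L(C,S)$ with $S$ the diagonal. Hence (c) $\le$ (d) $\le$ (a). □

**Proof of Theorem 2.1.** The last assertion is in Lemma A.1. Suppose that (2.2) holds and $(\Phi,U)$ is admissible. From $\sum_jD_{jj}\delta_j=0$ we get
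$$\operatorname{tr}(\Phi DG\Phi^\top)=\langle W,U\Sigma^{-1/2}\rangle,\qquad W=\Phi DZ^\top\Sigma^{1/2}.$$
Therefore
$$|\Phi Z^\top|_\Sigma^2=\operatorname{tr}(\Phi F\Phi^\top)\le2t\langle W,U\Sigma^{-1/2}\rangle-|W|^2\le t^2|U|_\Sigma^2,$$
and $L_3\le t^2$. The scalar choice of $D$ in Section 2 shows that $L_3$ is finite.

Conversely, let $t^2>L_3$. We use a separation argument of the kind familiar from the S-procedure [12]. Consider the vectors
$$\big(\delta_1,\dots,\delta_q,\ t^2|U|_\Sigma^2-|\Phi Z^\top|_\Sigma^2\big),\qquad |\Phi|^2+|U|^2=1.$$
They depend linearly on $(\Phi,U)^\top(\Phi,U)$, which ranges over all positive semidefinite matrices of trace one. So they form a compact convex set. An admissible pair with $U=0$ has $\Phi=0$. By Lemma A.1, the set therefore misses the closed cone $\{0\}^q\times(-\infty,0]$.

Some linear functional is thus positive on the set. Taking $\Phi=0$ shows that its last coefficient is positive. Scale that coefficient to one and call the others $-2tD_{jj}$. For $d=1$ we obtain
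$$t^2u^\top\Sigma^{-1}u-\phi^\top F\phi-2t\,\phi^\top D(Z^\top u-G\phi)\ge0\qquad(\phi\in\mathbb R^q,\ u\in\mathbb R^p).$$
The choice $u=\Sigma ZD\phi/t$ gives (2.2). The diagonal of (2.2) forces $0<D_{jj}\le2tG_{jj}/H_{jj}$, so by compactness (2.2) is also solvable at $t=\sqrt{L_3}$. □

**Proof of Corollary 2.1.** (i) With $B=D^{1/2}\Sigma D^{1/2}$, inequality (2.2) reads $B+B^{-1}\preceq2tI$. The best scalar multiple of a given $D$ yields $t^2=K(\operatorname{cond}B)$. (This case is closely related to optimal scaling [1] and to Paulsen's similarity theorem [13].)

(ii) Without selection the covariance is $W^{-1}$, where $W=R\otimes GH^{-1}G$. For given coordinates $c_S$, the minimum of $c^\top W^{-1}c$ is $c_S^\top(W_S)^{-1}c_S$. The stated substitution preserves $G$ and $H$ and turns $F$ into $GH^{-1}G$. □

**Lemma A.2.** *Let $a_1,\dots,a_s\in\mathbb R^d$ and*
$$\mu=\max_{|u|=1}\Big(\sum_i|a_i^\top u|\Big)^2=\max_{\epsilon\in\{\pm1\}^s}\Big|\sum_i\epsilon_ia_i\Big|^2.$$
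*For each $\omega>0$ there is a covariance $\Sigma$ of order $q=2s^2+2d$ such that, with $Z=I$ and $\eta=1+2\omega\sqrt{2s\mu}$,*
$$\big|\sqrt{L_2}-\omega^2\mu\big|\le\eta .$$
*If $d\ge2$ and the $a_i$ are unit vectors, then also $\sqrt{L_3}\ge\omega^2s^2/d-\eta$.*

**Proof.** Let $A_1$ and $A_2$ be $d\times2s^2$ matrices with columns indexed by $(i,k,\epsilon)\in[s]^2\times\{\pm1\}$ and equal to $a_i$ and $\epsilon a_k$, respectively. Then $A_1A_2^\top=0$. Put
$$N=\begin{pmatrix}0&A_1&0\\0&0&-A_2^\top\\0&0&0\end{pmatrix},\qquad B=I+\omega N,\qquad\Sigma=(B^\top B)^{-1}.$$
We have $N^2=0$ and $B^{-1}=I-\omega N$. Averaging over signs gives $\sum_i|a_i|^2\le\mu$, so $\|N\|^2\le2s\mu$.

Since $B\Sigma^{1/2}$ is orthogonal, $\mathcal L(M)=\|BP_MB^{-1}\|^2$. As $Z=I$, the relevant projections have the form $P=\sum_jP_j\otimes e_je_j^\top$, and
$$BPB^{-1}=P+\omega(NP-PN)-\omega^2NPN.$$
The first two terms together have norm at most $\eta$. The only nonzero block of $-NPN$ is
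$$\sum_{i,k,\epsilon}P_{ik\epsilon}\otimes\epsilon\,a_ia_k^\top. \tag{A.3}$$

For $L_2$, the $P_{ik\epsilon}$ are arbitrary numbers in $\{0,1\}$. The largest norm of (A.3) is then
$$\max_{|u|=|v|=1}\sum_{i,k,\epsilon}\{\epsilon(a_i^\top u)(a_k^\top v)\}_+=\mu.$$

For $L_3$, take $P_{ik\epsilon}=\xi\xi^\top$, where the unit vector $\xi\in\mathbb R^d$ maximizes $\epsilon(\xi^\top a_i)(\xi^\top a_k)$. The maximum is $(1+\epsilon a_i^\top a_k)/2$. The quadratic form of (A.3) at the unit vector $I_d/\sqrt d\in\mathbb R^d\otimes\mathbb R^d$ is then $s^2/d$. Choose the remaining $2d$ vectors $\xi_j$ arbitrarily and apply Lemma A.1. □

**Proof of Theorem 3.1.** Scale $Z$ so that $G=I$. By (A.2), for all $u,v\in\mathbb R^p$,
$$\sum_j\{(u^\top\alpha_j)(v^\top\beta_j)\}_+\le\sqrt{L_2}\,|u||v|. \tag{A.4}$$
Let $U,V\in\mathbb R^{d\times p}$ have norm one, and put $a_j=U\alpha_j$ and $b_j=V\beta_j$. For any $\xi$,
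$$\langle U,\Sigma^{-1/2}P_{M(\xi)}\Sigma^{1/2}V\rangle=\sum_j(\xi_j^\top a_j)(\xi_j^\top b_j)\le\frac12\sum_j(|a_j||b_j|+a_j^\top b_j). \tag{A.5}$$

We now average as in [18], using correlated vectors to account for the positive part in (A.4). Let $g,h$ be jointly normal, each $N(0,I_d)$, with $\mathrm E\,gh^\top=(2/\pi)I_d$. For standard normal variables with correlation $r$, the mean absolute product is $(2/\pi)(\sqrt{1-r^2}+r\arcsin r)\ge2/\pi$. Since $x_+=(|x|+x)/2$,
$$\mathrm E\{(g^\top a_j)(h^\top b_j)\}_+\ge\frac1\pi(|a_j||b_j|+a_j^\top b_j).$$
Apply (A.4) with $u=U^\top g$ and $v=V^\top h$, and note that $\mathrm E|u||v|\le1$. It follows that (A.5) is at most $(\pi/2)\sqrt{L_2}$. Lemma A.1 gives the upper bound.

For sharpness, let $\omega\to\infty$ in Lemma A.2. For any unit vectors $a_i$ and $d\ge2$,
$$\Gamma(2s^2+2d,1)\ge\{s^2/(d\mu)\}^2. \tag{A.6}$$
Draw the $a_i$ independently and uniformly from the sphere. By the uniform law of large numbers, $\mu/s^2\to(\mathrm E|a_1^\top e_1|)^2$ almost surely as $s\to\infty$. Finally, $d(\mathrm E|a_1^\top e_1|)^2\to2/\pi$ as $d\to\infty$. □

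The next lemma links copies of an example so that their losses multiply, while the Gram matrix of the profile remains almost block diagonal.

**Lemma A.3.** *Let $Z_0$ be $p_0\times q_0$, let $\ell^2=L_2(Z_0,\Sigma_0)$, and let $(R,S_0)$ have loss $L_0$ for $(Z_0,\Sigma_0)$. Fix $k\ge2$ and $\nu>0$, and let $S$ consist of $k$ copies of $S_0$ placed side by side. There are $kp_0\times kq_0$ profiles $Z_\omega$ and covariances $\Sigma_\omega$ such that, as $\omega\to\infty$, $\tau(Z_\omega)\to\tau(Z_0)$ and*
$$\limsup\sqrt{L_2}\le\ell\sum_{r=0}^{k-1}(\nu\ell)^r,\qquad\liminf L(R,S)\ge(L_0-1)(\nu^2L_0)^{k-1}.$$

**Proof.** For $i\in[k]$, let $\Sigma_i=\Sigma_0$ if $i$ is odd and $\Sigma_i=\Sigma_0^{-1}$ if $i$ is even. Let $E$ have identity blocks in positions $(i+1,i)$ and zero blocks elsewhere. Define
$$\Lambda=\bigoplus_{i=1}^k\omega^i\Sigma_i^{-1/2},\qquad\Sigma_\omega=\Lambda^{-2},\qquad N=\nu\Lambda^{-1}E\Lambda,\qquad Z_\omega=(I+N)\bigoplus_{i=1}^kZ_0 .$$
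Then $N=O(\omega^{-1})$, which gives the limit of $\tau(Z_\omega)$. Also $\Lambda N\Lambda^{-1}=\nu E$ and $\Lambda N^\top\Lambda^{-1}=O(\omega^{-2})$.

Fix any design and support. Let $Q=\bigoplus Q_i$ be the corresponding orthogonal projection for the profile $\bigoplus Z_0$. The projection for $Z_\omega$ is
$$P=(I+N)Q\{I-Q+Q(I+N^\top)(I+N)Q\}^{-1}Q(I+N^\top).$$
The idempotent $A=\Lambda Q\Lambda^{-1}$ does not depend on $\omega$; its diagonal blocks are $A_i=\Sigma_i^{-1/2}Q_i\Sigma_i^{1/2}$. Since $AEA$ is nilpotent,
$$\Lambda P\Lambda^{-1}\longrightarrow(I+\nu E)A(I+\nu AEA)^{-1}A=A-\sum_{r=1}^{k-1}(-\nu)^r(I-A)(EA)^r. \tag{A.7}$$
Each $A_i$ is $\Sigma_0^{-1/2}Q_i\Sigma_0^{1/2}$ or its transpose.

When $m=1$, it follows that $\|A\|\le\ell$. An idempotent other than $0$ and $I$ satisfies $\|I-A\|=\|A\|$ [17], and $\ell\ge1$, so $\|I-A\|\le\ell$ in all cases. There are finitely many supports, and (A.7) gives the first bound.

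For $(R,S)$, the blocks alternate between $A_1$ and $A_1^\top$, and $\|A_1\|^2=L_0$. Take unit vectors with $A_1v=\sqrt{L_0}\,u$ and $A_1^\top u=\sqrt{L_0}\,v$. As $A_1u=u$, we have $u^\top v=L_0^{-1/2}$, and hence
$$|(I-A_1)v|^2=|(I-A_1^\top)u|^2=L_0-1.$$
The $(k,1)$ block of (A.7) is $\pm\nu^{k-1}(I-A_k)A_{k-1}\cdots A_1$. Applying it to $v$ gives the second bound. □

For the upper bound in Theorem 4.1, scale $G=(g_{jk})$ to unit diagonal, so that $|g_{jk}|\le1$. Put $f_j=|\alpha_j|$ and $h_j=|\beta_j|$. A *path* is a nonempty sequence of distinct indices. The following lemma shows that a path of large weight cannot be hidden by cancellation in all rectangular submodels at once.

**Lemma A.4.** *Every path $(j_1,\dots,j_r)$ satisfies*
$$f_{j_1}\,|g_{j_1j_2}\cdots g_{j_{r-1}j_r}|\,h_{j_r}\le40^r\sqrt{L_2}.$$

**Proof.** It suffices to treat a path maximizing $40^{-r}$ times the left side. The maximum is positive. Relabel this path as $(1,\dots,r)$, and put
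$$c_a=\prod_{i<a}(-g_{i,i+1}),\qquad u=\alpha_1/f_1,\qquad v=\beta_r/h_r.$$
For distinct $a,b\in[r]$, define
$$T_{ab}=-\frac{g_{ab}c_a}{c_b},$$
and for $a\in[r]$, define
$$T_{0a}=\frac{u^\top\alpha_a}{f_1c_a},\qquad T_{a,r+1}=\frac{c_a\,\beta_a^\top v}{c_rh_r}.$$
Then $T_{a,a+1}=1$ for $0\le a\le r$. Since $|c_a|$ is nonincreasing, $|T_{ab}|\le1$ for $b<a$. For $b>a$, deleting the vertices strictly between $a$ and $b$ and using maximality gives
$$|T_{ab}|\le40^{-(b-a-1)}.$$

For $\theta\in[1/8,3/8]^r$, put $x_a=\theta_a\cdots\theta_r$ and $x_{r+1}=1$, and define
$$\Psi_a(\theta)=\frac14\sum_{b\in[r+1]\setminus\{a\}}T_{ab}\frac{x_b}{x_{a+1}},\qquad a\in[r].$$
In the sum, the term $b=a+1$ equals one. The terms with $b>a+1$ have total modulus at most $\sum_{i\ge1}(8/40)^i=1/4$. Those with $b<a$ have total modulus at most $\sum_{i\ge2}(3/8)^i<1/4$. Thus $\Psi$ maps the cube into itself, and Brouwer's theorem supplies a fixed point.

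At the fixed point, $4x_a=\sum_{b\ne a}T_{ab}x_b$. Equivalently, $y_a=x_ac_rh_r/c_a$ solves
$$(G_{[r]}+3I)\,y=(\beta_a^\top v)_{a\in[r]}.$$
Moreover,
$$\Big|\sum_a(u^\top\alpha_a)y_a\Big|=f_1|c_r|h_r\Big|\sum_aT_{0a}x_a\Big|\ge\frac34\,x_1f_1|c_r|h_r\ge\frac34\,8^{-r}f_1|c_r|h_r. \tag{A.8}$$

Finally, $(G_{[r]}+3I)^{-1}$ is a convex combination of the matrices $G_J^{-1}$, $J\subset[r]$, extended by zeros. This is the representation of ridge regression as an average of subset regressions [11]. It follows by differentiating
$$\det(G_{[r]}+3I)=\sum_{J\subset[r]}3^{r-|J|}\det G_J$$
with respect to the entries of $G_{[r]}$. By (A.2), the left side of (A.8) is therefore at most $\sqrt{L_2}$. Since $(4/3)8^r\le40^r$, the lemma follows. □

**Proof of Theorem 4.1.** *Upper bound.* Let $w_k$ be the maximum of $f_{j_1}|g_{j_1j_2}\cdots g_{j_{r-1}j_r}|$ over paths ending at $k$. Then
$$f_k\le w_k,\qquad|g_{jk}|w_j\le w_k,\qquad w_kh_k\le40^q\sqrt{L_2}. \tag{A.9}$$
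For the middle inequality, append $k$ to an optimal path ending at $j$, or truncate that path at $k$ if it already contains $k$. The last inequality is Lemma A.4.

Relabel so that $w_1\le\dots\le w_q$, and put $\tilde w_k=\max_{i\le k}2^{-i}w_i$. Then $2^{-k}w_k\le\tilde w_k\le w_k$. Given $\xi$ with Gram matrix $C$, let
$$B=C\circ G,\qquad\tilde B_{jk}=B_{jk}\tilde w_j/\tilde w_k .$$
Fix $j$, and choose $i\le j$ with $\tilde w_j=2^{-i}w_i$. For $k\ge i$ we have $\tilde w_k\ge\tilde w_j$, so $|\tilde B_{jk}|\le|g_{jk}|$. For $k<i$, (A.9) gives $|\tilde B_{jk}|\le2^{k-i}$.

Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $G$. The squared length of row $j$ of $\tilde B$ is at most
$$(G^2)_{jj}+\tfrac13\le\tfrac43\lambda_+.$$
Also $\det\tilde B=\det B\ge\lambda_-^q$. Cramer's rule and Hadamard's inequality now give
$$|(B^{-1})_{jk}|\frac{\tilde w_j}{\tilde w_k}=|(\tilde B^{-1})_{jk}|\le\frac{(4\lambda_+/3)^{q/2}}{\lambda_-^q}\le\Big(\frac{2\tau}{\sqrt3}\Big)^q.$$
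By (A.9), $f_jh_k\le80^q\sqrt{L_2}\,\tilde w_j/\tilde w_k$. Hence
$$\sqrt{\mathcal L(M(\xi))}=\Big\|\sum_{j,k}(\xi_j\otimes\alpha_j)(B^{-1})_{jk}(\xi_k\otimes\beta_k)^\top\Big\|\le q^2\Big(\frac{160\,\tau}{\sqrt3}\Big)^q\sqrt{L_2}.$$
Since $q^2\le2.1^q$, this is at most $(200\tau)^q\sqrt{L_2}$. Now apply Lemma A.1.

*Lower bound.* In Lemma A.3, let $\omega\to\infty$ and then $\nu\to\infty$. Whenever $\tau(Z_0)<\tau$, we obtain
$$\Gamma(kq_0,\tau)\ge(1-1/L_0)(L_0/\ell^2)^k. \tag{A.10}$$
This also holds trivially for $k=1$. We apply it to two families, in each of which $L_0\to\infty$.

First, use Lemma A.2 with three unit vectors in the plane at mutual angles $2\pi/3$. Here $s=3$, $d=2$, $\mu=4$, $q_0=22$ and $\tau(Z_0)=1$. Choosing designs and supports whose loss is within one of $L_3$, we get $L_0\to\infty$ and $\liminf L_0/\ell^2\ge(9/8)^2$.

Second, fix $1<\tau_0<\tau$ and $\vartheta\in(0,\pi/4)$ with $\cot^2\vartheta=\tau_0$. Take
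$$Z_0=\begin{pmatrix}\cos\vartheta&\cos\vartheta\\ \sin\vartheta&-\sin\vartheta\end{pmatrix},\quad\Sigma_0=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\quad R=Z_0^\top Z_0,\quad S_0=\{(1,1),(2,2)\}. \tag{A.11}$$
Then $\tau(Z_0)=\operatorname{cond}R=\tau_0$. The full model has loss one, so the single columns give
$$\ell^2=1+(\kappa+\kappa^{-1}-2)\sin^2\vartheta\cos^2\vartheta.$$
Taking $x_i=z_i$, the subspace $M$ of $(R,S_0)$ is spanned by a diagonal matrix and $V=e_1e_2^\top+e_2e_1^\top$. For $U=V\Sigma_0$ we have $P_MU=\frac{1+\kappa}2V$, and therefore
$$L_0\ge|P_MU|_{\Sigma_0}^2/|U|_{\Sigma_0}^2=K(\kappa).$$
As $\kappa\to\infty$, it follows that
$$\liminf L_0/\ell^2\ge(4\sin^2\vartheta\cos^2\vartheta)^{-1}=K(\tau_0).$$

Insert both families in (A.10), let $\tau_0\uparrow\tau$, and pad to $q$ columns. Together with $\Gamma\ge1$, this proves (4.1). For the final assertion, use the first lower bound when $\tau\le16$, and the second, with $K(\tau)\ge\tau/4$, when $\tau>16$. □

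**Proof of Theorem 4.2.** In (A.11), choose $\tau_0$ with $K(\tau_0)>b$, and then $\kappa$ with $L_0>b\ell^2$. Put $\nu^2=b/L_0$, so that $\nu\ell<1$, and let $k=\lfloor q/2\rfloor$. For $k\ge2$ and large $\omega$, Lemma A.3 gives $\tau(Z_\omega)\le\tau$ and
$$L_2\le\frac{2\ell^2}{(1-\nu\ell)^2},\qquad L(R,S_{2k})\ge\frac{L_0-1}{2}\,b^{k-1}.$$
For $k=1$, (A.11) itself satisfies these bounds. Pad to size $p\times q$, and note that $k-1\ge(q-3)/2$.

Finally, write $Z=O_1T$, where $O_1$ has orthonormal columns and $T$ is invertible and upper triangular. Apply an orthogonal map taking the columns of $O_1$ to the first $q$ orthonormal polynomials on the time points. Column $j$ then has degree exactly $j-1$. □

**Proof of Theorem 5.1.** Briët, Regev and Saket [4, Theorem 1.3] proved that, for every $\epsilon>0$, it is NP-hard to approximate the $\ell_2\to\ell_1$ norm of a real matrix within a factor greater than $\sqrt{2/\pi}+\epsilon$. So it is NP-hard to approximate $\mu$ in Lemma A.2 within any fixed ratio below $\pi/2$.

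After clearing denominators, we may assume that the $a_i$ are integer vectors and $\mu\ge1$. For integer $\omega$, the matrix $\Sigma=(I-\omega N)(I-\omega N)^\top$ is integral, and
$$\Big|\frac{\sqrt{L_2}}{\omega^2\mu}-1\Big|\le\frac{4s}{\omega}.$$
Take $\omega$ to be a sufficiently large constant multiple of $s$. Then $\Sigma$ is computable in polynomial time, and approximating $L_2$ within $c<\pi^2/4$ approximates $\mu$ within a fixed ratio below $\pi/2$. □

**Proof of Theorem 6.1.** Let $e=\mathbf 1/\sqrt p$, so that $\Sigma$ is proportional to $I+(\kappa-1)ee^\top$. Apply (A.1) with an orthonormal basis of $M$. It shows that $\mathcal L(M)$ is the maximum of
$$\{1+(\kappa-1)v\}\{1+(\kappa^{-1}-1)v\}=\psi(v)$$
over the eigenvalues $v$ of the compression of $I\otimes ee^\top$ to $M$. For $m=1$ and column set $J$, the only eigenvalue that can be nonzero is $v_J$. This gives $L_2$.

For $M(\xi)$, the matrix $\xi_1e^\top$ is an eigenvector with eigenvalue one. Its orthogonal complement in $M(\xi)$ consists of the matrices $V-c\,\xi_1e^\top$, where $V\in\operatorname{span}\{\xi_jz_j^\top:j\ge2\}$ and $c=\xi_1^\top Ve$. The rows of $V$ lie in the span of $z_2,\dots,z_q$, so the Rayleigh quotient satisfies
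$$\frac{|Ve|^2-c^2}{|V|^2-c^2}\le\frac{|Ve|^2}{|V|^2}\le v_*.$$
By Lemma A.1, $L_3\le\psi(\min\{v_*,1/2\})$.

The stated design corresponds to $\xi_2=\dots=\xi_q$ and $\xi_1^\top\xi_2=\rho$. Since $Z$ has full rank, $v_*<1$, and so $\rho^2<1$. The largest Rayleigh quotient on the complement is
$$\frac{(1-\rho^2)v_*}{1-\rho^2v_*}=\min\{v_*,1/2\}.$$
This number is an eigenvalue of the compression, which proves equality. □
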